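# A SHORT PROOF OF THE AUXILIARY PROBLEM PRINCIPLE FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of Mastroeni's convergence theorem for the auxiliary problem method. The setting is a reflexive Banach space and a strongly monotone bifunction, convex and lower semicontinuous in one variable, which satisfies a Lipschitz-type condition. Under the original restrictions on the parameters, one telescoping inequality yields the existence of the solution, its uniqueness and the strong convergence of the iterates. No existence theorem for equilibrium problems is used, and the continuity hypothesis in the other variable is shown to be superfluous.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $f:K\times K\to\mathbb R$ satisfy $f(x,x)=0$ on $K$. We consider the equilibrium problem

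$$\text{find } y^*\in K \ \text{ s.t. } f(x,y^*)\ge 0,\quad \forall x\in K. \tag{EP}$$

The choice $f(x,y)=\langle F(y),x-y\rangle$ gives a variational inequality, and $f(x,y)=\psi(x)-\psi(y)$ gives the minimization of $\psi$ over $K$.

Mastroeni [8] carried the auxiliary problem method of Cohen [5] over to EP. His main result [8, Theorem 3.1] is its strong convergence for strongly monotone bifunctions of Lipschitz type. The proof has two independent parts. A solution is first obtained from the existence theorem of Blum and Oettli [2], which rests on the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. A Lyapunov function centred at this solution is then shown to decrease.

In Hilbert space, with a quadratic regularization, the second part gives a linear rate, again measured from a solution already at hand; see [10] and [11, Theorem 1]. In that setting a stronger Lipschitz-type condition makes the iteration a contraction, so that Banach's theorem applies; see [7] and [11, Theorem 2]. Nonsmooth bifunctions are treated in [13].

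The purpose of this note is to remove the first part of the proof, with no loss of generality. We centre the Lyapunov estimate at an arbitrary point of $K$ instead of at a solution. Its sum is a single inequality, (5) below, which we use three times:

- at the starting point, it bounds the arithmetic means of the iterates;
- at a general point, it shows that a weak cluster point of the means solves EP;
- at a solution, it gives strong convergence and uniqueness.

The KKM lemma thus disappears. So do the continuity of $f$ in its second variable, which is assumed in [8], and the derivative of $f$, which is used in the proof given there.

The individual devices are known. The one-step estimate is the computation of [5, 8], arranged by means of the three-point inequality of Chen and Teboulle [4]. Averaging the iterates of a monotone problem goes back to Bruck [3] and Passty [14], and testing a telescoped estimate at an arbitrary point is familiar from Nemirovski [12]. The passage from a dual solution to a solution is a variant of Minty's argument [9]; compare also [8, Proposition 2.1] and [1]. Our contribution is to combine them so that the convergence estimate also does the work of the existence theorem.

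Section 2 describes the algorithm and one step of it. Section 3 contains the theorem, and Section 4 specializes it to variational inequalities and to convex minimization.

We now fix the terminology. The bifunction $f$ is *strongly monotone* with modulus $a>0$ if

$$f(x,y)+f(y,x)\le -a\|x-y\|^2,\quad \forall x,y\in K.$$

Differentiability of $G:K\to\mathbb R$ is meant in the sense of Gateaux, with $G'(y)\in X^*$; only one-sided derivatives along segments of $K$ will be used. A differentiable $G$ is *strongly convex* with modulus $b>0$ if and only if

$$G(x)-G(y)-\langle G'(y),x-y\rangle\ge \frac b2\|x-y\|^2,\quad \forall x,y\in K.$$

Such a $G$ is lower semicontinuous (l.s.c.), being the supremum of its tangent affine functions.

We use only two standard facts of functional analysis (see [6]). Bounded closed convex subsets of $X$ are weakly compact and weakly sequentially compact. Convex l.s.c. functions on $K$ are weakly l.s.c.

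## 2 The auxiliary problem

Throughout this section $f(\cdot,y)$ is convex and l.s.c. for every $y\in K$, the function $G$ is differentiable and strongly convex on $K$ with modulus $b$, and $\epsilon>0$. Put

$$D(x,y):=\frac1\epsilon\big[G(x)-G(y)-\langle G'(y),x-y\rangle\big]\ \ge\ \frac{b}{2\epsilon}\|x-y\|^2. \tag{1}$$

**Algorithm 2.1.** Choose $y^0\in K$. For $k=0,1,2,\dots$ let $y^{k+1}$ solve

$$\min_{x\in K}\ [f(x,y^k)+D(x,y^k)]. \tag{$P_k$}$$

Up to the factor $\epsilon$ and an additive constant, the objective is $\epsilon f(x,y^k)-\langle G'(y^k),x\rangle+G(x)$. This is therefore Algorithm 3.1 of [8], run without its stopping test.

The next two lemmas are standard, and are proved for completeness.

**Lemma 2.1** *For $y\in K$ and $c>0$, the set $\{x\in K: f(x,y)+c\|x-y\|^2\le0\}$ is bounded.*

**Proof.** By lower semicontinuity there is $r>0$ such that $f(\cdot,y)\ge-1$ at the points of $K$ within distance $r$ of $y$. Let $x$ belong to the set, with $s:=\|x-y\|>r$. Convexity gives

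$$-1\le f\big(y+\tfrac rs(x-y),\,y\big)\le \tfrac rs f(x,y)\le -crs,$$

so $s\le 1/(cr)$. $\Box$

**Lemma 2.2** *For $y\in K$, the function $f(\cdot,y)+D(\cdot,y)$ has a unique minimum point $w$ on $K$, and*

$$f(w,y)+D(w,y)+D(x,w)\le f(x,y)+D(x,y),\quad\forall x\in K. \tag{2}$$

**Proof.** The function is strictly convex and l.s.c., and it vanishes at $y$. By (1) and Lemma 2.1, the set where it is nonpositive is bounded, hence weakly compact. So $w$ exists and is unique.

Compare the values at $w$ and at $w+t(x-w)$, for $0<t\le 1$. By the convexity of $f(\cdot,y)$,

$$f(w,y)-f(x,y)\le\frac{D(w+t(x-w),y)-D(w,y)}{t}.$$

As $t\to0^+$, the right-hand side tends to $\epsilon^{-1}\langle G'(w)-G'(y),x-w\rangle$. By the definition of $D$, this equals $D(x,y)-D(x,w)-D(w,y)$. $\Box$

## 3 Existence and convergence

**Theorem 3.1** *Let $X$, $K$ and $f$ be as in Section 1, and assume that:*

*(i) $f(\cdot,y)$ is convex and l.s.c. for every $y\in K$;*

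*(ii) $f$ is strongly monotone on $K$ with modulus $a$;*

*(iii) $G$ is differentiable and strongly convex on $K$ with modulus $b$;*

*(iv) for some $\alpha,\beta>0$ and all $x,y,z\in K$,*

$$f(x,y)+f(y,z)\ge f(x,z)-\alpha\|x-y\|^2-\beta\|y-z\|^2.$$

*If $0<\epsilon\le \frac b{2\alpha}$ and $\beta<a$, then EP has exactly one solution $y^*$, and for every $y^0\in K$ the sequence of Algorithm 2.1 converges strongly to $y^*$. More precisely, with $c:=\min\{\alpha,\,a-\beta\}$,*

$$\sum_{k=1}^\infty\|y^k-y^*\|^2\le \frac{D(y^*,y^0)}{c}. \tag{3}$$

**Proof.** *The basic inequality.* By (1) and the bound on $\epsilon$, we have $D(x,y)\ge\alpha\|x-y\|^2$ on $K\times K$. Fix $x\in K$ and write $y=y^k$, $w=y^{k+1}$. Conditions (iv) and (ii) give

$$\begin{aligned} f(w,x)&\le f(w,y)+f(y,x)+\alpha\|w-y\|^2+\beta\|y-x\|^2\\ &\le f(w,y)+D(w,y)-f(x,y)-(a-\beta)\|y-x\|^2. \end{aligned}$$

Hence, by (2),

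$$f(y^{k+1},x)+(a-\beta)\|y^k-x\|^2\le D(x,y^k)-D(x,y^{k+1}). \tag{4}$$

Sum over $k=0,\dots,n-1$, discard the term $(a-\beta)\|y^0-x\|^2$, and use $D(x,y^n)\ge\alpha\|y^n-x\|^2$. We obtain

$$\sum_{k=1}^n\big[f(y^k,x)+c\|y^k-x\|^2\big]\le D(x,y^0),\quad\forall x\in K,\ \forall n\ge1. \tag{5}$$

*Existence.* Let $u^n:=(y^1+\dots+y^n)/n$. By convexity, (5) implies

$$f(u^n,x)+c\|u^n-x\|^2\le \frac{D(x,y^0)}{n},\quad\forall x\in K. \tag{6}$$

For $x=y^0$ the right-hand side is zero, so $\{u^n\}$ is bounded by Lemma 2.1. Let $y^*\in K$ be the weak limit of a subsequence. Since $f(\cdot,x)$ is weakly l.s.c., (6) gives $f(y^*,x)\le0$ for every $x\in K$.

Now fix $x\in K$ and put $x_t:=y^*+t(x-y^*)$, for $0<t\le1$. By convexity, and by (iv) for the triple $(x_t,y^*,x_t)$,

$$t f(x,y^*)\ \ge\ f(x_t,y^*)\ \ge\ f(x_t,y^*)+f(y^*,x_t)\ \ge\ -(\alpha+\beta)\,t^2\|x-y^*\|^2 .$$

Dividing by $t$ and letting $t\to0^+$, we get $f(x,y^*)\ge0$. Thus $y^*$ solves EP.

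*Convergence and uniqueness.* Let $y^*$ be any solution of EP. Then $f(y^k,y^*)\ge0$ for all $k$, so (5) with $x=y^*$ gives (3). In particular $y^k\to y^*$ strongly. Since a sequence has only one limit, the solution is unique. $\Box$

**Remark 3.1** Theorem 3.1 of [8] has the same hypotheses and the same restrictions on $\epsilon$ and $\beta$, and assumes in addition that $f(x,\cdot)$ is continuous on finite-dimensional subspaces. It is therefore contained in the theorem above. Moreover $\|y^{k+1}-y^k\|\to0$, so the stopping test of [8] is met after finitely many steps for every positive tolerance.

## 4 Variational inequalities and convex minimization

Given $F:K\to X^*$ and a convex l.s.c. function $\phi:K\to\mathbb R$, consider the problem

$$\text{find } y^*\in K\ \text{ s.t. } \langle F(y^*),x-y^*\rangle+\phi(x)-\phi(y^*)\ge0,\quad\forall x\in K. \tag{GVI}$$

This is EP for $f(x,y)=\langle F(y),x-y\rangle+\phi(x)-\phi(y)$, and Algorithm 2.1 becomes Cohen's method [5]. We recover [8, Theorem 4.1], without its continuity hypothesis on $F$.

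**Corollary 4.1** *Let $G$ be differentiable and strongly convex on $K$ with modulus $b$. Suppose that there are $a,\alpha,\beta>0$ such that, for all $x,y,z\in K$,*

$$\langle F(x)-F(y),x-y\rangle\ge a\|x-y\|^2,$$

$$\langle F(y)-F(z),x-y\rangle\ge-\alpha\|x-y\|^2-\beta\|y-z\|^2. \tag{7}$$

*If $0<\epsilon\le\frac b{2\alpha}$ and $\beta<a$, then GVI has exactly one solution, and the iterates converge strongly to it.*

**Proof.** Condition (i) of Theorem 3.1 is clear. Conditions (ii) and (iv) follow from the identities

$$f(x,y)+f(y,x)=-\langle F(x)-F(y),x-y\rangle,$$

$$f(x,y)+f(y,z)-f(x,z)=\langle F(y)-F(z),x-y\rangle. \qquad\Box$$

**Remark 4.1** If $F$ is Lipschitz continuous with constant $L>0$, then (7) holds with $\alpha=b/(2\epsilon)$ and $\beta=\epsilon L^2/(2b)$, because $2\sqrt{\alpha\beta}=L$. For a strongly monotone Lipschitz operator the corollary thus covers the range $0<\epsilon<2ab/L^2$.

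In particular, let $F=\psi'$, where $\psi$ is differentiable and strongly convex with modulus $a$, and $\psi'$ is Lipschitz with constant $L$. Since $\psi(x)-\psi(y^*)\ge\langle\psi'(y^*),x-y^*\rangle$, the solution of GVI minimizes $\psi+\phi$ over $K$. For $\epsilon$ in the same range, the iterates converge strongly to this minimum point.

## 5 Concluding remarks

Under the hypotheses of Theorem 3.1, the solvability of EP need not be established in advance: it follows from the estimate that proves convergence. Condition (iv) has two roles. It controls one step of the algorithm, and it replaces continuity in Minty's argument.

The argument relies on (iv) and on a strongly convex differentiable function $G$ on $K$. It does not recover the general existence theorem of [2], which needs neither.

## References

[1] Bigi G. and Passacantando M. (2017) Auxiliary problem principles for equilibria, *Optimization*, **Vol. 66**, *pp. 1955-1972*;

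[2] Blum E. and Oettli W. (1994) From optimization and variational inequalities to equilibrium problems, *The Mathematics Student*, **Vol. 63**, *pp. 123-145*;

[3] Bruck R.E. (1977) On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *Journal of Mathematical Analysis and Applications*, **Vol. 61**, *pp. 159-164*;

[4] Chen G. and Teboulle M. (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization*, **Vol. 3**, *pp. 538-543*;

[5] Cohen G. (1988) Auxiliary problem principle extended to variational inequalities, *Journal of Optimization Theory and Applications*, **Vol. 59**, *pp. 325-333*;

[6] Ekeland I. and Temam R. (1976) Convex Analysis and Variational Problems, North-Holland, Amsterdam;

[7] Hai T.N. (2017) Contraction of the proximal mapping and applications to the equilibrium problem, *Optimization*, **Vol. 66**, *pp. 381-396*;

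[8] Mastroeni G. (2003) On auxiliary principle for equilibrium problems, in *"Equilibrium Problems and Variational Models"*, P. Daniele, F. Giannessi and A. Maugeri (eds), Kluwer, *pp. 289-298*;

[9] Minty G.J. (1962) Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal*, **Vol. 29**, *pp. 341-346*;

[10] Muu L.D. and Quoc T.D. (2009) Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash-Cournot equilibrium model, *Journal of Optimization Theory and Applications*, **Vol. 142**, *pp. 185-204*;

[11] Muu L.D. and Le X.T. (2021) On fixed point approach to equilibrium problem, arXiv:2104.13283;

[12] Nemirovski A. (2004) Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization*, **Vol. 15**, *pp. 229-251*;

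[13] Nguyen T.T.V., Strodiot J.J. and Nguyen V.H. (2009) A bundle method for solving equilibrium problems, *Mathematical Programming*, **Vol. 116**, *pp. 529-552*;

[14] Passty G.B. (1979) Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *Journal of Mathematical Analysis and Applications*, **Vol. 72**, *pp. 383-390*.
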